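# Regularized Flow Matching Learns Distributions Near Unknown Manifolds at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model should produce samples that lie on the low-dimensional set carrying the data and yet differ from the training points. Empirical flow matching does not achieve both: its flow ends on the training points, and stopping it early blurs them in every direction. A Sobolev penalty on the velocity makes the learning problem well posed, but convergence of the generated law has remained open. We show that this penalty, which uses no geometric information, learns an unknown manifold together with the distribution on it. For $N$ samples of a $C^\beta$ density on a $d$-dimensional $C^\alpha$ manifold in $\mathbb R^D$, perturbed by Gaussian noise of level $\varepsilon$, the deterministic flow has a total variation error of order $N^{-\beta/(2\beta+d)}+(N\varepsilon^{d/\alpha})^{-\alpha/(2\alpha+d)}$. We prove that this rate is minimax optimal. It holds from $\varepsilon=N^{-1/(2\beta+d)}$ down to a logarithmic factor above $N^{-\alpha/d}$, the level at which consistent estimation becomes impossible. Kernel density estimates already fail below $N^{-1/d}$. The ambient dimension enters the error bound, and the cost of evaluating the velocity, only polynomially.

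## 1. Introduction

A generative model receives independent samples $x_1,\dots,x_N\in\mathbb R^D$ of a distribution $\pi$ and should return new ones. In many applications $D$ is large, but $\pi$ concentrates near an unknown manifold $M$ of small dimension $d$. The model must then smooth the data along $M$, to fill the gaps of length $N^{-1/d}$ between the training points, without smoothing them across $M$.

Flow matching [2, 20, 21] fits a velocity field by least squares and samples by solving an ordinary differential equation (ODE). The exact minimizer of the empirical loss reproduces the training points. Stopping its flow early gives a kernel density estimate (KDE) [19], which smooths equally in all directions.

Ruthotto and Treister [23] penalize the derivatives of order $k$ of the velocity and prove that the resulting problem is well posed for $2k>D$. In their experiments, the regularized flow clearly outperforms tuned KDEs on the two targets that lie near a curve. Their theory concerns only the velocity. They ask whether the generated law converges to $\pi$, how the regularization parameter should depend on $N$, whether the trajectories are unique, and whether the method can avoid a cost exponential in $D$.

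In this paper, we answer these questions for data near a manifold. Let $\pi$ be a law with a $C^\beta$ density on a $C^\alpha$ manifold, convolved with $\mathcal N(0,\varepsilon^2I)$. We show that the regularized flow learns $\pi$ in total variation (TV) at the rate

$$
r_N(\varepsilon)=N^{-\frac{\beta}{2\beta+d}}+\big(N\varepsilon^{d/\alpha}\big)^{-\frac{\alpha}{2\alpha+d}}. \tag{1.1}
$$

The first term is the cost of learning the density, and the second is the cost of locating the manifold. For $\varepsilon\ll N^{-1/d}$, a small TV error means that the samples fill the gaps between the training points while staying in a tube that is far thinner than those gaps.

Smoothing of the empirical score has been proposed as the reason why diffusion models interpolate along the data manifold [11, 15], and coarse scores can give a fine coverage of the manifold [24]. Convergence rates governed by $d$ are known in Wasserstein distance for suitably constructed networks [4, 10, 25]. Closest to our estimator, Bonis, Pham Ngoc and Tran [6] constrain the score to a Sobolev ball and obtain near-minimax Wasserstein rates for a stochastic sampler. Wasserstein bounds do not control the TV error. TV bounds for score matching on noisy low-dimensional data deteriorate as the noise vanishes [27], and the near-minimax TV rate of Cai and Li for an ODE sampler [7] has the ambient exponent $\beta/(2\beta+D)$, with $\beta\le2$.

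Likelihood methods give bounds in Hellinger distance. The rate of Berenfeld, Rosa and Rousseau [5] for Bayesian mixtures contains a term at least as large as $(N\varepsilon^d)^{-1/2}$, so it requires $\varepsilon\gg N^{-1/d}$. Chae, Kim, Kim and Lin [9] obtain the second term of (1.1), up to logarithms, by maximizing a nonconvex likelihood over networks. There, $\alpha$ is the smoothness of a generator that encodes both the manifold and the density.

Our main contribution is a proof that a convex, isotropic regularization of flow matching attains (1.1), with no logarithmic loss, and that no estimator does better. In particular,

- we bound the TV error of the generated law for an explicit choice of the regularization parameter, with constants polynomial in $D$ (Theorem 3.8);
- we prove the matching lower bound and show that the parameters can be selected without knowing $d$, $\alpha$, $\beta$ or $\varepsilon$ (Theorem 4.1 and Corollary 4.2);
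- we show that, for noiseless data, the samples are much closer to $M$ than to any training point, and that the flow is consistent at noise levels where the error of every KDE tends to one (Corollary 4.3 and Proposition 4.4).

Section 2 recalls flow matching. Section 3 defines and analyzes the regularized flow, Section 4 derives the consequences, and Section 5 lists what remains open.

## 2. Flow Matching

Let $G_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$, and let $|\cdot|$ denote the Euclidean or Frobenius norm. For a compactly supported probability measure $\pi_0$, we write $\pi_\delta=\pi_0*G_\delta$. The data distribution is $\pi=\pi_\varepsilon$ with $\varepsilon\ge0$. Thus $x_i=y_i+\varepsilon w_i$ with independent $y_i\sim\pi_0$ and $w_i\sim\mathcal N(0,I)$. The empirical measure of the $x_i$ is $\hat\pi_N$.

For an independent latent $z\sim\mathcal N(0,I)$, let $\rho(\cdot,t)$ be the density of $(1-t)z+tx_1$. It solves $\partial_t\rho+\nabla\cdot(\rho v_\pi)=0$ with the population velocity

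$$
v_\pi(x,t)=\mathbb E[x_1-z\mid(1-t)z+tx_1=x].
$$

Using $\hat\pi_N$ in place of $\pi$ gives $\rho_N$ and $v_N$. The field $v_N$ has a closed form, and its flow carries $\mathcal N(0,I)$ to $\rho_N(\cdot,t)$ for $t<1$; see, e.g., [23, Sec. 2].

It is convenient to divide positions by $t$. We set

$$
\sigma=\sigma(t)=\frac{1-t}{t},\qquad \delta=\delta(t)=\sqrt{\varepsilon^2+\sigma^2},\qquad \tilde\varphi(x)=\varphi(tx).
$$

The rescaled interpolant is $x_1+\sigma z=y_1+\delta g$, where $g=(\varepsilon w_1+\sigma z)/\delta$ is standard Gaussian. Its law is $\pi_\delta$. Since $\mathbb E[z\mid y_1,g]=\sigma g/\delta$ and $1+\sigma=1/t$,

$$
\tilde v_\pi(x)=x+\frac{\sigma}{t\delta^2}\big(m(x)-x\big),\qquad m(x)=\mathbb E[y_1\mid y_1+\delta g=x]. \tag{2.1}
$$

Differentiating the posterior gives $\nabla m(x)=\delta^{-2}\operatorname{Cov}(y_1\mid y_1+\delta g=x)$. Likewise, $\nabla\log\pi_\delta$ is a conditional expectation of $-g/\delta$, so $\|\nabla\log\pi_\delta\|_{L^2(\pi_\delta)}\le\sqrt D/\delta$.

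## 3. Regularized Flow Matching

Section 3.1 defines the flow and reduces its TV error to an error of the velocity. Section 3.2 approximates the population velocity, and Section 3.3 bounds the statistical error.

### 3.1. Variational Formulation

Fix $1\le d<D$, $\alpha\ge2$, $0<\beta\le\alpha-1$ and $L\ge1$. The $C^\alpha$ norm bounds the derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder seminorm of exponent $\alpha-\lceil\alpha\rceil+1$ of the highest ones. We assume that $\pi_0$ is a probability measure on a compact set $M\subset B(0,L)$ and that the following hold for every $y\in M$.

- **(A1)** There are a $d$-dimensional subspace $T_y$ and a map $f_y\colon\{u\in T_y:|u|<1/L\}\to T_y^\perp$ with $f_y(0)=0$, $\nabla f_y(0)=0$ and $\|f_y\|_{C^\alpha}\le L$. Its graph $\{y+u+f_y(u)\}$ lies in $M$ and contains $M\cap B(y,1/L)$.
- **(A2)** On this graph, $\pi_0$ has the density $e^{\psi_y}$ in the coordinate $u$, with $\|\psi_y\|_{C^\beta}\le L$.

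We call this class $\mathcal P$. Every positive $C^\beta$ density on a compact $C^\alpha$ submanifold without boundary belongs to it for some $L$. Once $y$ is fixed, the subscripts $\parallel$ and $\perp$ denote components in $T_y$ and $T_y^\perp$.

Let $k=D/2+\nu$ with $\nu>1/2$. Let $H$ be the Sobolev space $H^k(\mathbb R^D)$, with $\|\varphi\|_H^2$ proportional to $\int(1+|\xi|^2)^k|\hat\varphi(\xi)|^2d\xi$. We use the same notation for vector fields. We normalize the norm so that the reproducing kernel is the Matérn kernel $\kappa(x-x')$, where

$$
\kappa(x)=c_\nu\int_0^\infty e^{-\tau|x|^2}\,\tau^{-1-\nu}e^{-1/(4\tau)}\,d\tau,\qquad\kappa(0)=1. \tag{3.1}
$$

Although $k$ grows with $D$, the profile of this kernel depends only on $\nu$.

Let $v_t$ minimize

$$
F_t(\varphi)=\frac1{2Nn}\sum_{i=1}^N\sum_{l=1}^n\big|\varphi\big((1-t)z_{il}+tx_i\big)-(x_i-z_{il})\big|^2+\frac\lambda2\|\varphi\|_H^2, \tag{3.2}
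$$

where the $z_{il}$ are independent latent samples, shared by all times. We allow $n=\infty$, meaning the expectation over $z$. This case is the problem of [23], posed on $\mathbb R^D$ instead of a box and with the full Sobolev norm. For finite $n$, (3.2) is a kernel ridge regression, solved by one linear system of size $Nn$.

Given a bandwidth $h>0$, we set

$$
s=\nu+\frac d2,\qquad t_h=\frac1{1+h},\qquad\lambda=h^{2s}. \tag{3.3}
$$

The *regularized flow* starts from $\mathcal N(0,I)$, follows $v_N$ for $t<t_h$, and follows $v_t$ for $t\ge t_h$. Its law at time $t$ is $p_t$. The penalty is thus active exactly when $\sigma\le h$. The hold-out rule of [23] also selects small parameters at early times on the noisy circle, and a similar split of the noise levels appears in [13].

Throughout, $N\ge3$. We fix exponents $0<a\le\alpha$ and $0<b\le\beta$ with $a,b<s$. If $s>\alpha$, we may take $a=\alpha$ and $b=\beta$. We set $\eta=\min(b,1/2)$ and let $q$ be the least integer larger than $\max(s,2\alpha+2)$.

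Constants $c$ and $C$ depend only on $d,\alpha,\beta,L,\nu,a,b$, and **$A\lesssim B$ means $A\le CD^CB$**. We use the following elementary facts without further mention.

- The measure $\pi_0$ is comparable to the volume measure $dy$ of $M$. We have $\pi_0(B(y,r))\gtrsim r^d$ for $y\in M$ and $r\le1$. Both $\pi_0$ and $\pi_\delta$ give mass $\lesssim r^d$ to every ball of radius $r$.
- Moments of $|g|$ of bounded order are $\lesssim1$.
- On polynomials of bounded degree, the coefficient norm, the supremum on the unit ball and the Gaussian $L^2$ norm agree up to factors $\lesssim1$. A translation of length $\lesssim1$ changes them by such a factor. The reason is that there are $\lesssim1$ monomials, each involving a bounded number of variables.

We measure velocity errors in the norm

$$
\|\varphi\|_*=\|\varphi\|_{L^2(\pi_\delta)}+\delta\|\nabla\varphi\|_{L^2(\pi_\delta)}.
$$

This norm controls the generated law, with no Lipschitz constant of the flow involved. The transport identity in the proof is known; see, e.g., [17, 18].

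**Lemma 3.1 (Generated law).** *The field $v_t(x)$ and its gradient in $x$ are bounded and continuous on $\mathbb R^D\times[t_h,1]$, so its trajectories are unique. If $T\in[t_h,1]$ and $\delta(T)>0$, then*

$$
\mathrm{TV}\big(p_T,\rho(\cdot,T)\big)\lesssim\mathrm{TV}(\hat\pi_N*G_h,\pi*G_h)+\int_{\sigma(T)}^h\|\tilde v_t-\tilde v_\pi\|_*\,\frac{d\sigma}{\delta}.
$$

*Proof.* The map $x\mapsto\kappa(\cdot-x)$ is bounded and continuous into $H$. Hence the normal equations of the strongly convex problem (3.2) depend continuously on $t$, and so does $v_t\in H$. They state that $\lambda v_t$ is the average of $\kappa(\cdot-X)(x_i-z_{il}-v_t(X))$ over the points $X=(1-t)z_{il}+tx_i$. Since $\nu>1/2$, the kernel (3.1) has a bounded continuous gradient. This proves the first claim.

Let $X_t$ be the flow map from time $t_h$. By Liouville's formula and the continuity equation,

$$
\frac d{dt}\big[\rho(X_t,t)\det\nabla X_t\big]=\big[\nabla\cdot\big(\rho(v_t-v_\pi)\big)\big](X_t)\,\det\nabla X_t,
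$$

while $p_t(X_t)\det\nabla X_t$ is constant. Integrating in space and time gives

$$
\|p_T-\rho(\cdot,T)\|_{L^1}\le\|\rho_N(\cdot,t_h)-\rho(\cdot,t_h)\|_{L^1}+\int_{t_h}^T\big\|\nabla\cdot\big(\rho(v_t-v_\pi)\big)\big\|_{L^1}dt.
$$

After rescaling, the first term is $2\,\mathrm{TV}(\hat\pi_N*G_h,\pi*G_h)$, and the integrand is $t^{-1}\|\nabla\cdot(\pi_\delta(\tilde v_t-\tilde v_\pi))\|_{L^1}$. The Cauchy–Schwarz inequality and the bound on $\nabla\log\pi_\delta$ give $\|\nabla\cdot(\pi_\delta\varphi)\|_{L^1}\lesssim\|\varphi\|_*/\delta$. Finally, $|dt|=t^2|d\sigma|$. ∎

The error made before $t_h$ already has the intrinsic order.

**Lemma 3.2 (Early times).** *If $3\sqrt D\,\varepsilon\le h\le1$, then $\mathbb E\,\mathrm{TV}(\hat\pi_N*G_h,\pi*G_h)\lesssim(Nh^d)^{-1/2}$.*

*Proof.* Let $\delta^2=\varepsilon^2+h^2$. By the Cauchy–Schwarz inequality and independence, the square of the left-hand side is at most $N^{-1}\mathbb E\int G_h(x-x_1)^2/\pi_\delta(x)\,dx$. For $B=B(y_1,h)$, Jensen's inequality gives

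$$
\frac1{\pi_\delta(x)}\le\frac1{\pi_0(B)^2}\int_B\frac{d\pi_0(y)}{G_\delta(x-y)}.
$$

For $y\in B$, a Gaussian integral gives

$$
\int\frac{G_h(x-x_1)^2}{G_\delta(x-y)}dx=\Big(\frac{\delta^2}{h\sqrt{2\delta^2-h^2}}\Big)^De^{|x_1-y|^2/(2\delta^2-h^2)}\le\Big(1+\frac{\varepsilon^2}{h^2}\Big)^De^{2+2\varepsilon^2|w_1|^2/h^2}.
$$

The right-hand side has bounded expectation because $\varepsilon^2/h^2\le1/(9D)$. Since $\pi_0(B)\gtrsim h^d$, the claim follows. ∎

From here through Proposition 3.7, we fix $t\ge t_h$ and assume

$$
h\le h_0,\qquad h^a\le\delta\le2h. \tag{3.4}
$$

Here $h_0=1/(CD^C)$ for a sufficiently large $C$. In particular, $h\le1/(2D)$ and $h<1/L$.

### 3.2. Approximation of the Population Velocity

The population velocity varies on the scale $\delta$ across $M$. Nevertheless, $m$ is close to a polynomial on balls that are much larger than $\delta$. The error is measured by

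$$
\omega(r)=r^a+\delta^{1+\eta}r^{b-\eta},
$$

which is nondecreasing and satisfies $\omega(Kr)\le K^\alpha\omega(r)$ for $K\ge1$.

**Lemma 3.3 (Local expansion).** *For every $y\in M$ there is a polynomial map $P_y$ of degree less than $q$ such that, for all $x,g\in\mathbb R^D$ and $r\in[\delta,1]$,*

$$
|m(x)-P_y(x)|\lesssim\omega(r)\,(1+|x-y|/r)^q, \tag{3.5}
$$

$$
\delta\,|\nabla(m-P_y)(y+\delta g)|\lesssim\omega(\delta)(1+|g|)^q. \tag{3.6}
$$

*Moreover,*

$$
|m(y+\delta g)-y-\delta g_\parallel|\lesssim\delta^{1+\eta}(1+|g|)^2. \tag{3.7}
$$

*Proof.* We deform the manifold and the density into their Taylor polynomials and follow the posterior mean along the deformation. Translate $y$ to $0$. Let $f_1=f_y$ and $\psi_1=\psi_y$, and let $f_0$ and $\psi_0$ be their Taylor polynomials of degrees $\lceil\alpha\rceil-1$ and $\lceil\beta\rceil-1$. For $\theta\in[0,1]$, define $f_\theta$ and $\psi_\theta$ by linear interpolation, and set

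$$
\Phi_\theta(u)=u+f_\theta(u),\qquad V_\theta(u)=\tfrac12|x-\Phi_\theta(u)|^2.
$$

The Hessian of $V_\theta$ is $I+\nabla f_\theta^\top\nabla f_\theta-(x_\perp-f_\theta)\cdot\nabla^2f_\theta$ almost everywhere. For a small constant $c_1<1/L$, it lies between $I/2$ and $2I$ when $|u|\le c_1$ and $|x|\le c_1/10$. We first consider such $x$.

Since $V_\theta(0)=|x|^2/2$, the minimizer $u_\theta$ on this ball satisfies $|u_\theta|\le2|x|$. It is therefore interior, and

$$
\tfrac14|u-u_\theta|^2\le V_\theta(u)-V_\theta(u_\theta)\le|u-u_\theta|^2.
$$

Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in $|u|<c_1$ and equal to one for $|u|\le c_1/2$. Let $\mathbb E_\theta$ refer to the density proportional to $\chi\exp(\psi_\theta-V_\theta/\delta^2)$. Under it, $\zeta=(u-u_\theta)/\delta$ has a density bounded by $Ce^{-|\zeta|^2/4}$. Put $m_\theta(x)=\mathbb E_\theta\Phi_\theta$, so that $\nabla m_\theta=\delta^{-2}\operatorname{Cov}_\theta(\Phi_\theta)$.

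The points of $M$ affected by the cutoff, including those outside the graph, are at distance at least $4c_1/10$ from $x$. A set of $\pi_0$-measure at least $c$ lies within $2c_1/10$ of $x$. The cutoff thus removes posterior mass $\lesssim e^{-c/\delta^2}$, and

$$
|m-m_1|+\delta|\nabla(m-m_1)|\lesssim\delta^\alpha.
$$

Next, let $\varrho=|x|+\delta$ and $\Delta=f_1-f_0$. The derivative in $\theta$ of the exponent $\psi_\theta-V_\theta/\delta^2$ is

$$
W=\psi_1-\psi_0+\delta^{-2}(x_\perp-f_\theta)\cdot\Delta.
$$

We have $|\Delta|\lesssim|u|^\alpha$, $|\nabla\Delta|\lesssim|u|^{\alpha-1}$ and $|x_\perp-f_\theta|\lesssim|x|+|u|$. On the ball of radius $R$, the $\eta$-Hölder seminorm of $\psi_1-\psi_0$ is $\lesssim R^{\beta-\eta}$. Since $|u|\le2\varrho(1+|\zeta|)$, it follows that

$$
|W(u)-W(u_\theta)|\lesssim\big(\varrho^\alpha/\delta+\delta^\eta\varrho^{\beta-\eta}\big)(1+|\zeta|)^{\alpha+1}.
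$$

With $Z=\Phi_\theta-m_\theta$, differentiation under the integral gives

$$
\partial_\theta m_\theta=\mathbb E_\theta\big[\Delta+Z(W-\mathbb E_\theta W)\big],
$$

$$
\delta^2\partial_\theta\nabla m_\theta=\mathbb E_\theta\big[Z\Delta^\top+\Delta Z^\top+ZZ^\top(W-\mathbb E_\theta W)\big].
$$

The vector $Z/\delta$ is centered and has bounded moments. In the second line we may therefore replace $\Delta$ by $\Delta-\Delta(u_\theta)$, which is $\lesssim\delta\varrho^{\alpha-1}(1+|\zeta|)^\alpha$. Integrating over $\theta$ yields

$$
|m-m_0|+\delta|\nabla(m-m_0)|\lesssim\varrho^\alpha+\delta^{1+\eta}\varrho^{\beta-\eta}. \tag{3.8}
$$

The function $m_0$ is smooth uniformly in $\delta$. Indeed, $f_0$ is a polynomial, so $u_0(x)$ has derivatives $\lesssim1$ up to order $q$ by the implicit function theorem. In the variable $\zeta$, the density is proportional to

$$
(\chi e^{\psi_0})(u_0+\delta\zeta)\,\exp\Big(-\int_0^1(1-\tau)\,\zeta^\top\nabla^2V_0(u_0+\tau\delta\zeta)\,\zeta\,d\tau\Big).
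$$

Its integral is at least $c$, and its derivatives in $x$ up to order $q$ are $\lesssim(1+|\zeta|)^{2q}e^{-|\zeta|^2/4}$. Hence the derivatives of $m_0$ up to order $q$ are $\lesssim1$.

Let $P_y$ be the Taylor polynomial of $m_0$ at $0$ of degree $q-1$. Then (3.8) holds with $P_y$ in place of $m_0$. Its right-hand side is $\lesssim\omega(\varrho)\le\omega(r)(1+|x|/r)^\alpha$, which proves (3.5) and (3.6) for $|x|\le c_1/10$.

For larger $x$, the quantities $|m|$, $\delta^2|\nabla m|$, $|P_y|$ and $|\nabla P_y|$ are all $\lesssim|x|^q$. The two bounds then follow from $r^q\le\omega(r)$ and $\delta^{q-1}\le\omega(\delta)$.

Finally, the proof of (3.8) also applies with $(\alpha,\beta)$ replaced by $(2,\eta)$. Then $f_0=0$ and $\psi_0$ is constant, so $|m_0(x)-x_\parallel|\lesssim e^{-c/\delta^2}$. This gives (3.7) for $\delta|g|\le c_1/10$. Otherwise, its left-hand side is $\lesssim1+\delta|g|\lesssim\delta^2|g|^2$. ∎

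We now join the local polynomials into one field of small Sobolev norm, in the spirit of Whitney's extension theorem. To keep the constants polynomial in $D$, we replace the usual partition of unity by combinations of Gaussians, similar to those in [14]. We correct their defect from coarse to fine scales, as in multilevel interpolation [16].

**Lemma 3.4 (Global approximation).** *There is a field $U\in H$ with*

$$
\|U-\tilde v_\pi\|_*+h^s\|U\|_H\lesssim\omega(h)/\delta.
$$

*Proof.* Let $F=\delta\tilde v_\pi$, and write $\operatorname{dist}(x)$ for the distance to $M$. By (2.1), $|F|\lesssim1+\operatorname{dist}$. Since $\sigma/(t\delta)\le2$, the bounds (3.5) and (3.6) hold for $F$ with suitable polynomials, which we again call $P_y$. Moving $y$ by at most $\delta$ changes these bounds by a constant factor. We may therefore take $y\mapsto P_y$ piecewise constant, hence measurable.

Let $c_d$ satisfy $c_d\int_{\mathbb R^d}e^{-|u|^2}du=1$. For $\tau\ge1$, uniformly in $x$,

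$$
\Big|c_d\tau^{d/2}\int_Me^{-\tau|x-y|^2}dy-e^{-\tau\operatorname{dist}(x)^2}\Big|\lesssim\tau^{-1/2}.
$$

To see this, use the graph at a nearest point of $x$, taken as the origin. On it, $|x-y|^2=|u|^2+|x-f(u)|^2$ and the area element is $1+O(|u|)$. Dropping $f(u)$ changes $e^{-\tau|x-f(u)|^2}$ by $O(\sqrt\tau|u|^2)$. The rest of $M$ is at distance at least $1/(2L)$ from $x$.

For $r\le1$, define

$$
\Gamma_r(x)=\sum_{i=1}^q(-1)^{i+1}\binom qi c_d\,(i/r^2)^{d/2}e^{-i|x|^2/r^2},\qquad\Theta_r(x)=\int_M\Gamma_r(x-y)\,dy.
$$

The binomial theorem gives

$$
|1-\Theta_r|\lesssim r+\big(1-e^{-\operatorname{dist}^2/r^2}\big)^q\le r+\min(1,\operatorname{dist}/r)^q. \tag{3.9}
$$

The volume bound gives, for $p\le q$,

$$
\int_Mr^p|\nabla^p\Gamma_r(x-y)|\,(1+|x-y|/r)^q\,dy\lesssim1. \tag{3.10}
$$

Let $K\ge2$ be chosen below, with $K\lesssim1$. Set $r_j=2hK^{j_*-j}$ for $0\le j\le j_*$, where $j_*$ is the largest integer with $r_0\le K^{-q}$. It is nonnegative because $h\le h_0$. Let $J_y$ denote the Taylor polynomial at $y$ of degree $q-1$. Starting from $F_0=0$, define

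$$
F_{j+1}(x)=F_j(x)+\int_M\Gamma_{r_j}(x-y)\,Q_{j,y}(x)\,dy,\qquad Q_{j,y}=P_y-J_yF_j.
$$

We track the quantities

$$
A_j=\sup\frac{|F-F_j|}{(1+\operatorname{dist}/r_j)^q},\qquad B_j=r_j^q\sup|\nabla^qF_j|,\qquad\omega_j=\omega(r_j).
$$

By (3.5) and Taylor's theorem,

$$
|F-F_j-Q_{j,y}|(x)\lesssim(\omega_j+B_j)(1+|x-y|/r_j)^q. \tag{3.11}
$$

Hence the coefficients of $Q_{j,y}(y+r_j\,\cdot)$ are $\lesssim A_j+B_j+\omega_j$, and (3.10) gives

$$
B_{j+1}\lesssim K^{-q}(A_j+B_j+\omega_j).
$$

Moreover,

$$
F-F_{j+1}=(1-\Theta_{r_j})(F-F_j)+\int_M\Gamma_{r_j}(\cdot-y)\,(F-F_j-Q_{j,y})\,dy.
$$

The integral is $\lesssim\omega_j+B_j$ by (3.10) and (3.11). For the first term, put $R=\operatorname{dist}/r_j$ and note that $\min(1,R)(1+R)/(1+KR)\le2/K$. With (3.9) and $r_j\le K^{-q}$, this gives

$$
A_{j+1}\lesssim K^{-q}A_j+B_j+\omega_j.
$$

The implied constants do not depend on $K$. Thus $S_j=A_j+K^{q/2}B_j$ satisfies $S_{j+1}\le C_1(K^{-q/2}S_j+\omega_j)$, with $1\le C_1\lesssim1$. Choose $K=2C_1$. Since $\omega_j\le K^\alpha\omega_{j+1}$ and $q\ge2\alpha+2$,

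$$
\frac{S_{j+1}}{\omega_{j+1}}\le\frac12\frac{S_j}{\omega_j}+C_1K^\alpha.
$$

We have $S_0\lesssim1$ and $r_0>K^{-q-1}\gtrsim1$, so $S_j\lesssim\omega_j$ for all $j$.

At $x=y+\delta g$, this gives $|F-F_{j_*}|\lesssim\omega(h)(1+|g|)^q$. The same bound holds for $\delta|\nabla(F-F_{j_*})|$, by (3.6) and the decomposition

$$
F-F_{j_*}=(F-P_y)+Q_{j_*,y}-(F_{j_*}-J_yF_{j_*}).
$$

Hence $\|F-F_{j_*}\|_*\lesssim\omega(h)$.

It remains to bound the Sobolev norm. Let $H_\tau$ be the reproducing kernel space of $e^{-\tau|x-x'|^2}$, where $\tau\ge1$. For $\tau'\in[\tau,\tau+\tau/D]$, the Fourier transform of $e^{-\tau'|x|^2}$ is at least $e^{-1/2}$ times that of $e^{-\tau|x|^2}$. This interval has weight $\gtrsim\tau^{-\nu}$ in (3.1). Therefore $\|\varphi\|_H^2\lesssim\tau^\nu\|\varphi\|_{H_\tau}^2$.

For $\tau=i/r_j^2$ with $1\le i\le q$, the function $e^{-\tau|\cdot-y|^2}Q_{j,y}$ is a combination of the derivatives $\tau^{-|\mathbf p|/2}\partial_y^{\mathbf p}e^{-\tau|\cdot-y|^2}$ with $|\mathbf p|<q$. The coefficients are $\lesssim\omega_j$. By the reproducing property, the inner product in $H_\tau$ of two such functions, centered at $y$ and $y'$, is $\lesssim\omega_j^2e^{-\tau|y-y'|^2/2}$. Integrating over $y$ and $y'$ gives

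$$
\|F_{j+1}-F_j\|_H^2\lesssim r_j^{-2\nu}\,r_j^{-2d}\,r_j^d\,\omega_j^2=r_j^{-2s}\omega_j^2.
$$

Since $a,b<s$, these bounds grow geometrically in $j$, and $\|F_{j_*}\|_H\lesssim h^{-s}\omega(h)$. Take $U=F_{j_*}/\delta$. ∎

### 3.3. Convergence of the Generated Law

The statistical error is governed by the energy norm

$$
\|\varphi\|_E^2=\|\varphi\|_{L^2(\pi_\delta)}^2+\lambda\|\varphi\|_H^2.
$$

Near $M$, a field of bounded energy behaves like a function of $d$ variables with bandwidth $h$, however thin the tube in (3.4) is.

**Lemma 3.5 (Intrinsic dimension).** *For $\varphi\in H$, $y\in M$ and $g\in\mathbb R^D$, the following hold.*

*(a) $\|\varphi\|_*\lesssim\|\varphi\|_E$.*

*(b) $|\varphi(y+\delta g)|\lesssim(1+|g|)^Ch^{-d/2}\|\varphi\|_E$.*

*(c) $|\varphi(y+\delta g)-\varphi(y+\delta g_\perp)|\lesssim(\delta/h)^{1/2}(1+|g|)^Ch^{-d/2}\|\varphi\|_E$.*

*Proof.* We may assume that $\varphi$ is scalar and $\|\varphi\|_E=1$, so that $\|\varphi\|_H\le h^{-s}$. Let $h_j=2^{-j}h$ for $j\ge1$. Split (3.1) at the points $\tau=h^{-2},h_1^{-2},h_2^{-2},\dots$ into kernels $\kappa_0,\kappa_1,\dots$. By the sum rule for reproducing kernels [3], $\varphi=\sum_{j\ge0}\varphi_j$, where $\varphi_j$ has norm at most $h^{-s}$ in the space of $\kappa_j$.

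A function of unit norm for a kernel $\mathcal K$ has squared values at most $\mathcal K(x,x)$. By Schur's test, its squared $L^2(\pi_\delta)$ norm is at most $\sup_x\int|\mathcal K(x,x')|\,d\pi_\delta(x')$. The same bounds hold for a derivative $\partial^{\mathbf p}$, with the kernel $\partial_x^{\mathbf p}\partial_{x'}^{\mathbf p}\mathcal K$. For the Gaussian kernel, the latter is $\lesssim\tau^{|\mathbf p|}e^{-\tau|x-x'|^2/2}$, with integral $\lesssim\tau^{|\mathbf p|-d/2}$. Integrating over $\tau$ and using $q>s$, we obtain

$$
h^{d/2}\|\nabla^q\varphi_0\|_\infty+\|\nabla^q\varphi_0\|_{L^2(\pi_\delta)}\lesssim h^{-q}, \tag{3.12}
$$

$$
h_j^{d/2}\|\nabla^p\varphi_j\|_\infty+\|\nabla^p\varphi_j\|_{L^2(\pi_\delta)}\lesssim2^{-js}h_j^{-p},\qquad j\ge1,\quad p=0,1. \tag{3.13}
$$

Since $s>1$, (3.13) gives $\|\varphi-\varphi_0\|_*\lesssim1$. The Hermite expansion shows that $\mathbb E|\nabla f(g)|^2\le q\,\mathbb Ef(g)^2+\mathbb E|\nabla^qf(g)|^2$. Apply this to $f(g)=\varphi_0(y+\delta g)$, average over $y\sim\pi_0$, and use (3.12). This proves (a).

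Now translate $y$ to $0$, and let $\mathcal R=\varphi-J_0\varphi_0$. Since $\nu>1/2$, (3.12) and (3.13) imply that, for $|x|,|x'|\le Rh$ and $R\ge1$,

$$
|\mathcal R(x)|\lesssim R^qh^{-d/2},\qquad|\mathcal R(x)-\mathcal R(x')|\lesssim R^qh^{-d/2}(|x-x'|/h)^{1/2}. \tag{3.14}
$$

Thus $\mathcal R$ satisfies (b) and (c).

For the polynomial part, let $f_0$ be the Taylor polynomial of $f_y$ from Lemma 3.3. Write

$$
J_0\varphi_0(x)=Q(\xi,\zeta),\qquad\xi=x_\parallel/h,\qquad\zeta=\big(x_\perp-f_0(x_\parallel)\big)/\delta.
$$

The polynomial $Q$ has bounded degree. Let $X=u+f_y(u)+\delta g'$, with $u$ uniform on $\{|u|\le h\}$ and $g'$ standard Gaussian. The law of $X$ is $\lesssim h^{-d}\pi_\delta$. Together with (3.14), this gives $\mathbb E\,Q(\xi,\zeta)^2\lesssim h^{-d}$ at the coordinates of $X$, which are

$$
\xi=\frac{u+\delta g'_\parallel}h,\qquad\zeta=g'_\perp+\frac{f_y(u)-f_0(u+\delta g'_\parallel)}\delta.
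$$

On the event $|g'_\parallel|\le1$, which has probability at least $c$, the last fraction is $\lesssim1$ because $h^\alpha\le\delta$. Integration over $g'_\perp$ therefore controls the coefficients of $Q(\xi,\cdot)$. These are polynomials in $\xi$, and given $g'_\parallel$, the variable $\xi$ is uniform on a unit ball with bounded center. Hence all coefficients of $Q$ are $\lesssim h^{-d/2}$.

The points $\delta g$ and $\delta g_\perp$ have the coordinates $(\delta g_\parallel/h,\;g_\perp-f_0(\delta g_\parallel)/\delta)$ and $(0,g_\perp)$. Since $f_0$ vanishes to second order, these differ by $\lesssim(\delta/h)(1+|g|)^C$. So $Q$ satisfies (b) and (c) as well. ∎

Write $X_{il}=x_i+\sigma z_{il}=y_i+\delta g_{il}$. Let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ be the empirical $L^2$ inner product and seminorm at these points. As is standard for kernel ridge regression [8], the pointwise bound lets us replace $\pi_\delta$ by the sample.

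**Lemma 3.6 (Empirical coercivity).** *There is a constant $C_2$ with the following property. If $Nh^d\ge C_2(D\log N)^{C_2}$, then some random variable $\Lambda\ge1$ with $\mathbb E\Lambda^2\lesssim1$ satisfies*

$$
\|\varphi\|_E^2\le\Lambda\big(\|\varphi\|_N^2+\lambda\|\varphi\|_H^2\big),\qquad\varphi\in H.
$$

*Proof.* It suffices to treat scalar functions. Let $k_x$ represent evaluation at $x$ in $(H,\|\cdot\|_E)$, and let $A=\mathbb E\,k_{X_{11}}\otimes k_{X_{11}}$. Then $0\preceq A\preceq I$, and $\operatorname{tr}A\lesssim h^{-d}$ by Lemma 3.5(b).

Let $A_i$ be the average over $l$ of $\mathbf 1\{|g_{il}|\le R\}\,k_{X_{il}}\otimes k_{X_{il}}$, where $R^2=CD\log N$. We have $\mathbb P(|g|>R)\le2^{D/2}e^{-R^2/4}$ and $h^{-d}\le N$. For large $C$, Lemma 3.5(b) and the Cauchy–Schwarz inequality therefore give $\|\mathbb EA_i-A\|\le1/4$. The $A_i$ are independent, with $0\preceq A_i\preceq BI$ for some $B\lesssim(\log N)^Ch^{-d}$, and $\mathbb EA_i^2\preceq BA$.

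We use the operator Bernstein inequality [26, Thm. 7.7.1], which extends to Hilbert–Schmidt operators [22]. If $Y_i$ are independent, centered and self-adjoint, with $\|Y_i\|\le B$ and $\sum\mathbb EY_i^2\preceq V$, then

$$
\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge\tau\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-\tau^2/2}{\|V\|+B\tau/3}\Big),\qquad\tau\ge\|V\|^{1/2}+B/3.
$$

Take $Y_i=A_i-\mathbb EA_i$, $\tau=N/4$ and $V=NB(A+\Pi)$, with $\Pi$ a projection of rank one. Then $\|N^{-1}\sum A_i-A\|\le1/2$ outside an event of probability $\lesssim h^{-d}e^{-cN/B}$. For large $C_2$, this probability is at most $\lambda^2$.

Outside this event, the claim holds with $\Lambda=2$. On it, the claim holds with $\Lambda=2/\lambda$, since $\sup|\varphi|\le\|\varphi\|_H$. ∎

The error of the velocity splits into a variance and a bias. Averaging over the latent reduces the variance when $\varepsilon\ll\delta\ll h$, which is why the final rate has no logarithm.

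**Proposition 3.7 (Velocity error).** *Under the condition of Lemma 3.6,*

$$
\mathbb E\|\tilde v_t-\tilde v_\pi\|_*\lesssim\frac{(\delta/h)^\eta+\varepsilon/\delta+n^{-1/2}}{\sqrt{Nh^d}}+\frac{h^a}\delta+\delta^\eta h^{b-\eta}.
$$

*Proof.* In rescaled coordinates, the penalty uses the norm $\|\varphi\|_t=\|\varphi(\cdot/t)\|_H$. The Fourier formula gives $t^D\|\varphi\|_H^2\le\|\varphi\|_t^2\le t^{-2\nu}\|\varphi\|_H^2$. The two norms are comparable because $h\le1/(2D)$.

Let $e=\tilde v_t-U$, with $U$ from Lemma 3.4. Define

$$
R_{il}=x_i-z_{il}-\tilde v_\pi(X_{il}),\qquad\Xi_{il}(\varphi)=R_{il}\cdot\varphi(X_{il}),
$$

and let $\Xi$ be the average of the $\Xi_{il}$. Norms of functionals are dual to $\|\cdot\|_E$. Testing the normal equations with $e$ gives

$$
\|e\|_N^2+\lambda\|e\|_t^2=\Xi(e)+\langle\tilde v_\pi-U,e\rangle_N-\lambda\langle U,e\rangle_t.
$$

By Lemma 3.6 and the Cauchy–Schwarz inequality,

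$$
\|e\|_E\lesssim\Lambda\big(\|\Xi\|+\|\tilde v_\pi-U\|_N+h^s\|U\|_H\big).
$$

The field $U$ is deterministic, so $\mathbb E\|\tilde v_\pi-U\|_N^2=\|\tilde v_\pi-U\|_{L^2(\pi_\delta)}^2$. Lemmas 3.4 and 3.5(a) now give

$$
\mathbb E\|\tilde v_t-\tilde v_\pi\|_*\lesssim(\mathbb E\|\Xi\|^2)^{1/2}+\omega(h)/\delta.
$$

Each $\Xi_{il}$ is centered, by the definition of $v_\pi$. Let $\bar\Xi=\mathbb E[\Xi_{11}\mid y_1,w_1]$. Independence over $i$ and conditional independence over $l$ give

$$
\mathbb E\|\Xi\|^2\le\frac{\mathbb E\|\bar\Xi\|^2}N+\frac{\mathbb E\|\Xi_{11}\|^2}{Nn}.
$$

Drop the indices, and decompose vectors at $y$. By (2.1) and (3.7),

$$
-tR=z+\frac\sigma{\delta^2}\big(m(X)-X\big)=z_\parallel+\frac{\varepsilon^2z_\perp-\varepsilon\sigma w_\perp}{\delta^2}+R',\qquad|R'|\lesssim\delta^\eta(1+|g|)^2.
$$

The middle term is at most $(\varepsilon/\delta)(|z|+|w|)$. Lemma 3.5(b) thus gives $\mathbb E\|\Xi_{11}\|^2\lesssim h^{-d}$.

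Given $y$ and $w$, the vector $z_\parallel$ is centered and independent of $g_\perp$. Hence

$$
\mathbb E_z[z_\parallel\cdot\varphi(y+\delta g)]=\mathbb E_z\big[z_\parallel\cdot\big(\varphi(y+\delta g)-\varphi(y+\delta g_\perp)\big)\big].
$$

We apply Lemma 3.5(c) to this term and Lemma 3.5(b) to the other two. This yields

$$
\|\bar\Xi\|\lesssim(1+|w|)^Ch^{-d/2}\big((\delta/h)^\eta+\varepsilon/\delta\big),
$$

which completes the proof. ∎

Integrating over time gives our main bound. It holds for noisy and for noiseless data.

**Theorem 3.8 (Error of the generated law).** *There is a constant $C$, independent of $D$, such that the following holds for every $\pi_0\in\mathcal P$. Let $h\ge3\sqrt D\,\varepsilon$, $Nh^d\ge(\log N)^C$ and $n\ge\log^2N$. Then, for every $T\in[t_h,1]$ with $\delta(T)>0$,*

$$
\mathbb E\,\mathrm{TV}\big(p_T,\rho(\cdot,T)\big)\le CD^C\Big(\frac1{\sqrt{Nh^d}}+h^b+\frac{h^a}{\delta(T)}\Big).
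$$

*For $\varepsilon>0$ this includes $T=1$, where $\rho(\cdot,1)=\pi$ and $\delta(1)=\varepsilon$.*

*Proof.* Since $\mathrm{TV}\le1$, the bound is trivial unless $h\le h_0$, $h^a\le\delta(T)$ and $(Nh^d)^{1/2}\ge C_2D^{C_2}$. In that case, (3.4) holds on $[t_h,T]$. The condition of Lemma 3.6 holds as well if $C\ge2C_2$.

We insert Lemma 3.2 and Proposition 3.7 into Lemma 3.1. Since $\delta\le\sigma+\varepsilon\le\sqrt2\,\delta$, the integrals over $[\sigma(T),h]$ satisfy

$$
\int\delta^{\eta-1}d\sigma\lesssim h^\eta,\qquad\int\frac{d\sigma}{\delta^2}\lesssim\frac1{\delta(T)},\qquad\int\frac{d\sigma}\delta\lesssim\log N.
$$

The last bound uses $\delta(T)\ge h^a\ge N^{-a}$. The claim follows because $\varepsilon\le\delta(T)$ and $n^{-1/2}\log N\le1$. ∎

The exact form of the penalty entered only twice: through the $C^1$ kernel in Lemma 3.1, and through the norm equivalence in Proposition 3.7. For integer $k$, the theorem therefore also holds for the penalty $\|\nabla^k\varphi\|_{L^2}^2+\|\varphi\|_{L^2}^2$ of [23], with constants that may depend arbitrarily on $D$.

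## 4. Optimality and Generalization

Section 4.1 balances the terms of Theorem 3.8 and shows that the result cannot be improved. Section 4.2 compares the flow with memorization and with KDEs.

### 4.1. Minimax Rate and Selection of the Parameters

The two terms of (1.1) correspond to the bandwidths

$$
h_\beta=N^{-1/(2\beta+d)},\qquad h_\alpha=(\varepsilon^2/N)^{1/(2\alpha+d)}.
$$

The first term equals $h_\beta^\beta=(Nh_\beta^d)^{-1/2}$, and the second equals $h_\alpha^\alpha/\varepsilon=(Nh_\alpha^d)^{-1/2}$. If $\varepsilon\le h_\beta$, then also $\varepsilon\le h_\alpha$, because $\beta\le\alpha-1$. The smaller of the two bandwidths gives the optimal flow.

**Theorem 4.1 (Minimax rate).** *Let $N^{-\alpha/d}\le\varepsilon\le N^{-1/(2\beta+d)}$.*

*(a) Let $\nu+d/2>\alpha$, $n\ge\log^2N$ and $\varepsilon\ge N^{-\alpha/d}(\log N)^C$. The regularized flow with $h=3\sqrt D\min(h_\alpha,h_\beta)$ satisfies*

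$$
\sup_{\pi_0\in\mathcal P}\mathbb E\,\mathrm{TV}(p_1,\pi)\le CD^C\,r_N(\varepsilon).
$$

*(b) Let $L$ exceed a constant that depends only on $d$, $\alpha$ and $\beta$. Then every estimator $\hat p$, even one that knows $\varepsilon$, satisfies*

$$
\sup_{\pi_0\in\mathcal P}\mathbb E\,\mathrm{TV}(\hat p,\pi)\ge c\,r_N(\varepsilon).
$$

*Proof.* For (a), we may assume that $N$ is large, since otherwise $r_N(\varepsilon)\ge c$. The hypotheses of Theorem 3.8 then hold with $a=\alpha$, $b=\beta$ and $T=1$. Each of its three terms is $\lesssim r_N(\varepsilon)$.

For (b), we use Assouad's argument. Fix a smooth closed $d$-manifold in $\mathbb R^{d+1}\subset\mathbb R^D$ that contains $[-1,2]^d\times\{0\}$, and give it the uniform law. For $r\in[\varepsilon,1]$, place $\lfloor1/r\rfloor^d$ disjoint open cubes $Q_j$ of side $r$ in $[0,1]^d$. Let $\chi_j$ be a fixed nonzero function $\chi\in C_c^\infty((0,1)^d)$, translated and dilated to $Q_j$.

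We construct laws $\pi^\theta$ indexed by binary vectors $\theta$. If $\theta$ and $\theta'$ differ only at $j$, they will satisfy

$$
\mathrm{KL}(\pi^\theta,\pi^{\theta'})\le\frac1N,\qquad\int_{Q_j\times\mathbb R^{D-d}}|\pi^\theta-\pi^{\theta'}|\ge\Delta r^d. \tag{4.1}
$$

By Pinsker's inequality, the two laws of the sample are then within $1/\sqrt2$ in TV. So the expected $L^1$ error of $\hat p$ on $Q_j\times\mathbb R^{D-d}$, averaged over the pair, is at least $c\Delta r^d$. Summing over $j$ and averaging over $\theta$ gives a risk of at least $c\Delta$.

First we perturb the density. Take $r=h_\beta$ and $\int\chi=0$, and multiply the uniform density by $1+\tau\sum\theta_j\chi_j$, with $\tau=c'r^\beta$ and $c'$ small. These laws lie in $\mathcal P$. Convolution does not increase the divergence, which is therefore at most $C\tau^2r^d\le1/N$. The integral in (4.1) is a constant times

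$$
\tau r^d\int_{[0,1]^d}|\chi*G_{\varepsilon/r}|,
$$

with the Gaussian on $\mathbb R^d$. The last integral is continuous in $\varepsilon/r\in[0,1]$. It is positive, since a Gaussian convolution of $\chi$ is analytic and nonzero. Thus (4.1) holds with $\Delta=ch_\beta^\beta$.

Next we perturb the manifold. Take $r=h_\alpha$, $\chi\ge0$ and $\tau=c'r^\alpha$. Then $\tau\le\varepsilon$, because $\varepsilon\ge N^{-\alpha/d}$. Push the uniform law forward by $(u,0)\mapsto(u,\tau\sum\theta_j\chi_j(u))$ on the flat part. This map is close to the identity in $C^\alpha$, and its Jacobian is bounded in $C^{\alpha-1}$, so these laws lie in $\mathcal P$. By joint convexity, the divergence after convolution is at most $Cr^d\tau^2/\varepsilon^2\le1/N$.

Changing $\theta_j$ from zero to one raises the mass of $Q_j\times(0,\infty)\times\mathbb R^{D-d-1}$ by a constant times

$$
\int_{Q_j}\mathbb P(u+\varepsilon w'\in Q_j)\;\mathbb P\big(0<\varepsilon w''<\tau\chi_j(u)\big)\,du\ge c\,r^d\,\frac\tau\varepsilon,
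$$

where $w'\in\mathbb R^d$ and $w''\in\mathbb R$ are standard Gaussian. Thus (4.1) holds with $\Delta=ch_\alpha^\alpha/\varepsilon$. ∎

The parameters can be selected from the data, given only an upper bound on $\alpha$ to fix $\nu$.

**Corollary 4.2 (Data-driven parameters).** *Theorem 4.1(a) remains valid for a choice of $h$ and $\lambda$ that does not use $d$, $\alpha$, $\beta$, $L$ or $\varepsilon$.*

*Proof.* On half of the sample, fit the flows with dyadic $h\in[1/N,1]$ and $\lambda=h^{2\nu+d'}$ for $d'=1,\dots,D-1$. This gives $J\le CD\log N$ densities. Select one on the other half by the minimum distance rule of [12, Thm. 6.3]. Its expected TV error is at most three times that of the best candidate, plus $C\sqrt{\log(2J)/N}\lesssim r_N(\varepsilon)$.

If the bandwidth of Theorem 4.1 exceeds one, then $r_N(\varepsilon)\gtrsim1$ and the claim is trivial. Otherwise, one candidate has $d'=d$ and a bandwidth between that value and twice that value. Theorem 3.8 applies to this candidate. ∎

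### 4.2. Comparison with Memorization and Kernel Density Estimates

For noiseless data, the flow generates points that are close to fresh samples and far from the training set.

**Corollary 4.3 (Novel samples on the manifold).** *Let $\varepsilon=0$, $\nu+d/2>\alpha$ and $n\ge\log^2N$, and fix $D$. Choose $h$ by $Nh^d=(\log N)^C$, with $C$ from Theorem 3.8, and stop the flow when $\sigma(T)=h^\alpha\log N$. A generated sample $X$ can be coupled with a point $y\sim\pi_0$, independent of the training data, so that with probability tending to one*

$$
|X-y|\le N^{-\alpha/d}(\log N)^{C'},\qquad\min_i|X-x_i|\ge\frac{N^{-1/d}}{\log N}.
$$

*Proof.* By Theorem 3.8, $\mathbb E\,\mathrm{TV}(p_T,\rho(\cdot,T))\to0$. Given the fitted flow, couple the two laws maximally. Then $X=Ty+(1-T)z$ with probability tending to one, where $(y,z)$ is independent of the data. This gives the first bound. The second follows from it, from $\alpha\ge2$, and from $\mathbb P(\min_i|y-x_i|\le r)\le CNr^d$. ∎

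Up to logarithms, $N^{-\alpha/d}$ is the minimax rate for estimating a $C^\alpha$ manifold [1]. The flow reaches this accuracy without estimating tangent spaces or charts.

A KDE cannot do the same, even if its kernel is chosen with knowledge of the data and the target.

**Proposition 4.4 (Failure of KDEs).** *Fix $D$, let $\pi_0$ be uniform on the unit sphere $M$ of $\mathbb R^{d+1}$, and let $\varepsilon>0$ satisfy $N\varepsilon^d\to0$. Then*

$$
\inf_K\mathrm{TV}(\hat\pi_N*K,\pi)\to1
$$

*in probability, where the infimum runs over all probability measures $K$ on $\mathbb R^D$.*

*Proof.* Choose $R\to\infty$ with $N(R^2\varepsilon)^d\to0$. Let $A$ consist of the points that are within $R\varepsilon$ of $M$ and farther than $R^2\varepsilon$ from every training point. Then $\pi(A)\ge1-\mathbb P(|w_1|>R)-CN(R^2\varepsilon)^d\to1$. On the other hand,

$$
(\hat\pi_N*K)(A)\le\sup_u\frac1N\#\{i:x_i+u\in A\}.
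$$

The fraction of indices with $|w_i|>R$ tends to zero. For the other indices, $x_i+u\in A$ implies $|u|>R^2\varepsilon$ and $\operatorname{dist}(y_i+u,M)\le2R\varepsilon$. Let $u'$ be the component of $u$ in $\mathbb R^{d+1}$. For large $N$, we obtain

$$
|u'|\ge R^2\varepsilon/2,\qquad\big|2y_i\cdot u'+|u'|^2\big|\le6R\varepsilon.
$$

So $y_i$ lies in a slab of width at most $12/R$ that depends only on $u$. The $\pi_0$-measure of such slabs tends to zero uniformly. Since slabs form a Vapnik–Chervonenkis class, so does their empirical measure. ∎

The separation already occurs for the regularizer used in the experiments of [23].

**Example 4.5 (Hessian regularizer in the plane).** Let $D=k=2$ and let $\pi$ be a noisy uniform circle, so that $d=1$, $\nu=1$ and $s=3/2$. Let $\varepsilon=N^{-\theta}$ with $1<\theta<3/2$. Choose $a\in(\theta,3/2)$, $b=1$ and $h=N^{-\theta'}$ with $\theta/a<\theta'<1$. By Theorem 3.8, the TV error of the regularized flow tends to zero polynomially in $N$. By Proposition 4.4, the error of every KDE with a nonnegative kernel tends to one.

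## 5. Summary and Open Problems

A Sobolev penalty on the velocity is enough for flow matching to generalize along an unknown manifold. The generated law converges in total variation at the minimax rate (1.1), with constants polynomial in the ambient dimension. The mechanism is that contraction onto $M$ is nearly polynomial on balls of radius $h$, and is therefore cheap under the penalty (Lemma 3.4). Variation along $M$ on scales below $h$ is expensive (Lemma 3.5). The flow thus smooths on the scale $h$ along the manifold and resolves scales down to $h^\alpha$ across it.

Several questions remain.

1. *Hold-out selection at each time.* We analyze the schedule (3.3) and select its parameters by comparing generated laws. We do not know whether the rule of [23], which minimizes a held-out velocity loss at each time, attains the same rate.
2. *Larger noise.* For $\varepsilon>N^{-1/(2\beta+d)}$, the noise itself smooths the density, and Theorem 3.8 does not exploit this.
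3. *Less regular targets.* Our assumptions exclude boundaries, self-intersections and densities that vanish on $M$.
4. *Computation.* We have not optimized the power of $D$, and we assume that the ODE is solved exactly. A total variation analysis of the time integration would bound the cost of the whole sampler.
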